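# Boosting Weakly Transferable Sources in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for an $s$-sparse linear model in dimension $p$ when none of the $K$ sources need be close to the target. We call the sources *weakly transferable with edge $\gamma$* if, for every weighting of the features, some source agrees with the target on a fraction $1/2+\gamma$ of the weight. Every source may have very large contrasts on almost half of the active features, and most sources may be arbitrary. With $n_S$ observations per source and $n_T$ target observations, we show that for a wide range of parameters the minimax squared error is of order

$$\frac{s\log p}{n_S}+\frac{\log K\,\log s}{\gamma^2 n_T}.$$

No minimum signal condition is needed, and polylogarithmically many target observations suffice. The threshold $1/2$ is sharp: at $\gamma=0$ the error is at least of order $s/n_T$. We also give a polynomial-time estimator, which learns the weights of a fused penalty by multiplicative updates. For large source samples its error is $\gamma^{-1}\sqrt s\log p/n_T$. Under the bipartite planted clique conjecture, the factor $\sqrt s/\gamma$ cannot be improved by any power of $s$ in polynomial time.

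## 1 Introduction

Transfer learning aims to replace scarce target observations by plentiful source observations. In high-dimensional regression, most guarantees require a source whose contrast with the target is sparse or small in norm (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). He et al. (2024a) pointed out that sources often fail on different features, so that they can be useful together even when each is poor. They proposed two methods. *F-AdaTrans* puts feature-wise weights on a fused penalty, and *S-AdaTrans* puts sample-wise weights on it.

Both methods depend heavily on the target sample. F-AdaTrans uses it to detect the non-transferable features one at a time. With Lasso initialization, its guarantee requires $n_T\gtrsim s^2\log p$ and pays at least $\log p/n_T$ for each undetected feature. The bound for S-AdaTrans depends on the norms of the individual contrasts. Such a bound cannot beat the target-only Lasso when every source is far from the target on a constant fraction of the active features, because the sources might all be identical. This leaves open when many poor sources can stand in for one good source, and how much target data it takes to combine them.

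We answer these questions by playing the two kinds of weights against each other. One player weights the sources, the other weights the features, and the payoff is the weight of the transferable pairs. Write the value of this game as $1/2+\gamma$. Our contributions are as follows, with the noise variance set to one.

First, we determine the minimax rate. When $\gamma>0$, the target sample contributes an error of order $\gamma^{-2}\log K\log s/n_T$, and both logarithms are necessary. This is the error one would have with a single source and only $\gamma^{-2}\log K$ non-transferable features among $s$ candidates. When $\gamma=0$, the error is at least of order $s/n_T$, however large the source samples are.

Second, we give a polynomial-time method, *BoostTrans*, that replaces $s$ by $\sqrt s/\gamma$ in both the rate and the sample size requirement of the Lasso. It can therefore work with far fewer target observations than active features. It does not need to know $\gamma$, and it tolerates both sparse and dense violations of weak transferability. For signals of the size of the noise, it reproduces the oracle estimator of He et al. (2024a) from $n_T\asymp\gamma^{-1}\sqrt s\log p$ observations.

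Third, we show that the factor $\sqrt s/\gamma$ is essentially optimal in polynomial time, assuming the bipartite planted clique conjecture.

### 1.1 Related Works

Minimax theory for transfer with individually small contrasts was developed by Li et al. (2022) and Tian and Feng (2023). He et al. (2024b) used a fused penalty to handle covariate shift. Chakraborty and Maity (2026) studied the cost of not knowing the norms of the contrasts.

The closest methods take coordinatewise trimmed means or medians across tasks (Xu and Bastani, 2021; Huang et al., 2023). They rely on agreement among most tasks under a weighting fixed in advance. Here the weighting is unknown and may be supported on a vanishing fraction of the sources. The cost of learning it is the subject of this paper.

Our condition is the weak learning condition of boosting, with features as examples and sources as hypotheses. Its minimax interpretation is due to Freund and Schapire (1996), and the sampling argument in Theorem 3.2 follows Schapire et al. (1998). Random hypothesis classes were used for lower bounds on boosting by Grønlund et al. (2019). A boosting algorithm, however, sees its labels. Our labels are the target coefficients, and we see only a few noisy linear combinations of them. Our method is also distinct from TrAdaBoost (Dai et al., 2007), which reweights observations.

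The update in BoostTrans is related to Winnow (Littlestone, 1988) and to online inverse optimization (Bärmann et al., 2017), both of which observe the correct answer in each round. The hardness proof uses a Bernoulli-to-Gaussian kernel of the kind in Ma and Wu (2015) and Brennan et al. (2018).

### 1.2 Notation and Organization

Let $[K]=\{1,\dots,K\}$, and let $\mathcal W_K$ be the probability simplex in $\mathbb R^K$. For $w\in\mathcal W_K$, $w\{k:\cdots\}$ denotes the total weight of the indices satisfying a condition. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$ in Assumption 2.1 unless stated otherwise. We take $s,K\ge2$ and $p\ge\max(n_T,K,s)$.

Section 2 gives the model. Section 3 establishes the minimax rate, Section 4 treats polynomial-time estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

We observe independent samples

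$$y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)},\qquad k=0,1,\dots,K.$$

The target sample, $k=0$, has size $n_T$. Each source sample has size $n_S$. The contrasts are $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$. Let $S_0=\operatorname{supp}(\beta^{(0)})$, and let $S_k=\operatorname{supp}(\delta^{(k)})$ be the non-transferable set of source $k$.

**Assumption 2.1.** The rows of $X^{(0)}$ are i.i.d. $N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The noise $\epsilon^{(0)}\sim N(0,\sigma^2I)$ is independent of $X^{(0)}$, and $\sigma>0$ is known.

Our methods use the source samples only through estimates $b^{(1)},\dots,b^{(K)}$ computed from them. In the upper bounds we condition on these estimates. The source designs matter only through the following assumption, so covariate shift is allowed.

**Assumption 2.2.** For all $k\in[K]$, $\operatorname{supp}(b^{(k)})\subseteq\operatorname{supp}(\beta^{(k)})$ and $\|b^{(k)}-\beta^{(k)}\|_\infty\le\eta$.

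Any estimate with sup-norm error at most $\eta/2$ has this property after hard thresholding at $\eta/2$. For example, suppose the sources are $s$-sparse, with standard Gaussian designs, $N(0,\sigma^2)$ noise and $n_S\ge Cs\log p$. The Lasso on half of a sample has $\ell_2$ error at most $\sigma$ with high probability. By Bernstein's inequality, one debiasing step on the other half, followed by thresholding, gives Assumption 2.2 with probability $1-O(1/p)$ and

$$\eta\asymp\sigma\sqrt{\log p/n_S}.\tag{1}$$

## 3 Transfer Learning by Weighted Voting

Define the *transfer value*

$$v=\max_{w\in\mathcal W_K}\min_{j\in[p]}w\{k:\delta_j^{(k)}=0\}=\min_{\mu\in\mathcal W_p}\max_{k\in[K]}\mu\{j:\delta_j^{(k)}=0\}.\tag{2}$$

The equality is von Neumann's minimax theorem. The left side optimizes sample-wise weights, and the right side optimizes feature-wise weights. For $\gamma\in[0,1/2]$, our parameter space is

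$$\Theta(s,\gamma)=\Big\{(\beta^{(k)})_{k=0}^K:\ \max_{0\le k\le K}\|\beta^{(k)}\|_0\le s,\ \ v\ge\tfrac12+\gamma\Big\}.$$

The magnitudes of the contrasts are unrestricted.

Adding sources never decreases $v$, so each of the following examples can be hidden among any number of arbitrary sparse sources.

- One fully transferable source gives $v=1$.
- Three sources with disjoint non-transferable sets give $v\ge2/3$.
- Suppose $C\gamma^{-2}\log s$ sources each alter every active coefficient independently with probability $1/2-2\gamma$. By Hoeffding's inequality, $v\ge1/2+\gamma$ with high probability.

The motivating example of He et al. (2024a) has two sources with disjoint nonempty non-transferable sets. It lies exactly at $v=1/2$.

### 3.1 Weight Choice with Known Transferable Structure

Consider the fused penalty with sample-wise weights,

$$f_w(b)=\sum_{k=1}^Kw_k\|b-b^{(k)}\|_1.$$

To allow for estimation error and approximate transferability, we define the *voting residual*. For $w\in\mathcal W_K$ and $\gamma\in(0,1/2]$, let $\rho_j(w,\gamma)$ be the smallest $\rho\ge0$ such that

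$$w\{k:b_j^{(k)}>\beta_j^{(0)}+\rho\}\le\tfrac12-\gamma\quad\text{and}\quad w\{k:b_j^{(k)}<\beta_j^{(0)}-\rho\}\le\tfrac12-\gamma.\tag{3}$$

**Proposition 3.1.**

1. Every minimizer $b$ of $f_w$ satisfies $|b_j-\beta_j^{(0)}|\le\rho_j(w,\gamma)$ for all $j$.
2. On $\Theta(s,\gamma)$ and under Assumption 2.2, a maximizer $w$ in (2) has $\rho_j(w,\gamma)\le\eta\mathbf 1\{j\in S_0\}$.
3. For every $w$, $\|\rho(w,1/4)\|_1\le4\sum_kw_k\|b^{(k)}-\beta^{(0)}\|_1$.

Thus $K$ well-chosen sample-wise weights perform the entire feature-wise selection, and give squared error $s\eta^2$ without any target data. He et al. (2024a) noticed in simulations that the sample-wise fused penalty captures some feature-wise structure. Proposition 3.1 gives a condition under which it captures all of it. Since (3) treats the two signs separately, the residual can vanish even when $v<1/2$, provided that positive and negative contrasts are balanced.

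### 3.2 Weight Choice with Unknown Transferable Structure

A *committee* is a tuple $(k_1,\dots,k_L)\in[K]^L$ with $L$ odd. Its *vote* is the coordinatewise median of $b^{(k_1)},\dots,b^{(k_L)}$.

> **Algorithm 1 (Committee selection).**
>
> **Input:** target sample, source estimates, $\sigma$.
>
> **Output:** the vote $\hat\beta_{\rm com}$ that minimizes $\|y^{(0)}-X^{(0)}b\|_2^2+8\sigma^2L\log K$ over the votes $b$ of all committees with $L\log K\le n_T/64$.

**Theorem 3.2.** Suppose Assumption 2.1 holds and $\beta^{(0)},b^{(1)},\dots,b^{(K)}$ are $s$-sparse. Fix any $w\in\mathcal W_K$ and $\gamma\in(0,1/2]$ with $n_T\ge C\gamma^{-2}\log K\log s$. With probability at least $1-4/(sK)$,

$$\|\hat\beta_{\rm com}-\beta^{(0)}\|_2^2\lesssim\|\rho(w,\gamma)\|_2^2+\frac{\sigma^2\log K\,\log s}{\gamma^2n_T}.$$

On $\Theta(s,\gamma)$ and under Assumption 2.2, the first term can be replaced by $s\eta^2$.

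The algorithm uses neither $w$ nor $\gamma$, and the second term does not involve $p$. The next theorem gives the converse.

**Theorem 3.3.** Let all designs be standard Gaussian and all noise be $N(0,\sigma^2)$. Let $s\ge128$ and $p\ge16s$. Then

$$\inf_{\hat\beta}\sup_{\Theta(s,\gamma)}P\big(\|\hat\beta-\beta^{(0)}\|_2^2\ge c\sigma^2R\big)\ge\tfrac12$$

in each of the following cases.

1. We have $0<\gamma\le1/100$ and $K\ge(7\gamma^{-2}\log s)^2$, and with $D=\min(\gamma^{-2}\log K,s)$,
$$R=\frac{s\log(p/s)}{n_S+n_T}+\frac{D\log(es/D)}{n_T}.$$
2. We have $\gamma=0$ and $R=s/n_T$.

Combining Theorem 3.2, equation (1) and Theorem 3.3 gives the minimax rate.

**Corollary 3.4.** In case 1 of Theorem 3.3, suppose that $\gamma^{-2}\log K\le s^{1-\nu}$ and $s\le p^{1-\nu}$ for a fixed $\nu>0$. Suppose also that $n_S\ge\max(n_T,Cs\log p)$ and $n_T\ge C\gamma^{-2}\log K\log s$. Up to constants depending on $\nu$, the minimax squared error in probability over $\Theta(s,\gamma)$ is

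$$\sigma^2\Big(\frac{s\log p}{n_S}+\frac{\log K\,\log s}{\gamma^2n_T}\Big).$$

The first term is the error with one known, perfect source. The second is the whole additional price of having only weakly transferable sources with unknown structure. By Theorem 3.3, this price reaches $s/n_T$ once $\gamma\lesssim\sqrt{\log K/s}$.

Some lower bound on $K$ is needed for this formula. A weighted median depends on $w$ only through the family of sets with weight at least $1/2$, and there are at most $2^{K^2}$ such families. For bounded $K$, selecting among these medians by Lemma A.1 makes the second term $O(\sigma^2/n_T)$.

## 4 Transfer Learning in Polynomial Time

Algorithm 1 must examine at least $K^{c\gamma^{-2}\log s}$ committees. We now learn the weights iteratively.

### 4.1 Weight Choice by Multiplicative Updates

Split the target sample into three parts of size $n=\lfloor n_T/3\rfloor$, and put $\lambda=\sqrt{\log p/n}$. The first part $(X,y)$ defines the nonempty polyhedron

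$$\mathcal F=\{b:\ \|X^\top(y-Xb)\|_\infty/n\le4\sqrt\kappa\,\sigma\lambda\}.$$

This is the constraint of the Dantzig selector (Candès and Tao, 2007), which S-AdaTrans also combines with a fused penalty.

Let $\hat b$ minimize $f_w$ over $\mathcal F$. For $z\in[-1,1]^p$, define vectors $\phi_1,\dots,\phi_K$ by

$$\phi_{kj}=\begin{cases}\operatorname{sign}(b_j^{(k)}-\hat b_j),&b_j^{(k)}\ne\hat b_j,\\ z_j,&b_j^{(k)}=\hat b_j.\end{cases}\tag{4}$$

As $z$ varies, $-\sum_kw_k\phi_k$ ranges over the subdifferential of $f_w$ at $\hat b$. By optimality, some $z$ satisfies

$$\Big\langle\sum_kw_k\phi_k,\ b-\hat b\Big\rangle\le0\qquad\text{for all }b\in\mathcal F.\tag{5}$$

Finding $\hat b$ is a linear program. So is finding $z$, because (5) says that $\sum_kw_k\phi_k$ is a nonnegative combination of the outer normals of the active constraints.

> **Algorithm 2 (BoostTrans).**
>
> **Input:** target sample, $s$-sparse source estimates, $\sigma$, $\Sigma$.
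>
> **Initialization:** set $w_1=(1/K,\dots,1/K)$ and $\tau=\lambda/\sqrt{8\kappa s}$.
>
> **Weight construction:** for each observation $(x_t,y_t)$, $t=1,\dots,n$, of the second part:
>
> 1. Compute $\hat b_t\in\arg\min_{\mathcal F}f_{w_t}$, and vectors $\phi_{t,k}$ satisfying (4) and (5).
> 2. Set $\zeta_t=\operatorname{sign}(y_t-x_t^\top\hat b_t)$ and $r_{t,k}=\zeta_t\langle\Sigma^{-1}x_t,\phi_{t,k}\rangle$.
> 3. Define $w_{t+1}\in\mathcal W_K$ by $w_{t+1,k}\propto w_{t,k}\exp(\tau r_{t,k})$.
>
> **Output:** the $\hat\beta\in\{\hat b_1,\dots,\hat b_n\}$ with the least squared prediction error on the third part.

The vector $\zeta_t\Sigma^{-1}x_t$ is a noisy estimate of the direction from $\hat b_t$ to the target. A source gains weight when it lies on the same side of $\hat b_t$ as the target. Only signs enter the update, so very large contrasts do no harm.

**Theorem 4.1.** Suppose Assumption 2.1 holds and $b^{(1)},\dots,b^{(K)}$ are $s$-sparse. Fix any $w^*\in\mathcal W_K$, $\gamma\in(0,1/2]$ and $U\subseteq[p]$. Put

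$$s_*=\frac{\sqrt s}{\gamma}+\frac{|U|}{\gamma^2},\qquad h_*=\frac1\gamma\sum_{j\notin U}\rho_j(w^*,\gamma).$$

If $n_T\ge Cs_*\log p$, then with probability at least $1-C/p$,

$$\|\hat\beta-\beta^{(0)}\|_2^2\lesssim\frac{\sigma^2s_*\log p}{n_T}+\sigma h_*\sqrt{\frac{\log p}{n_T}}+\frac{h_*^2\log p}{n_T}.\tag{6}$$

The algorithm does not use $(w^*,\gamma,U)$, so the bound holds for their best admissible choice. Two choices give familiar terms:

- Taking $\gamma=1/4$ and $U=\emptyset$, Proposition 3.1(3) bounds $h_*$ by a constant times a weighted average of $\ell_1$ contrasts. This gives the bias term of S-AdaTrans, with estimated sources in place of the true ones.
- Taking $w^*$ concentrated on source $k$, $\gamma=1/2$ and $U=S_k$ gives the term $|S_k|\log p/n_T$ for sparse contrasts.

The main new case is the following.

**Corollary 4.2.** Suppose Assumptions 2.1 and 2.2 hold, the parameter lies in $\Theta(s,\gamma)$ with $\gamma>0$, and

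$$s\eta^2\le\sigma^2\log p/n_T.\tag{7}$$

1. If $n_T\ge C\gamma^{-1}\sqrt s\log p$, then with probability at least $1-C/p$,
$$\|\hat\beta-\beta^{(0)}\|_2^2\lesssim\frac{\sigma^2\sqrt s\log p}{\gamma n_T}.$$
2. Suppose all nonzero entries of $\beta^{(0)}$ and of the contrasts have magnitude at least $h^\wedge$, and $n_T\ge C\{1+(\sigma/h^\wedge)^2\}\gamma^{-1}\sqrt s\log p$. Then, with the same probability, thresholding $\hat\beta$ and $b^{(k)}-\hat\beta$ at $h^\wedge/2$ recovers $S_0,S_1,\dots,S_K$ exactly.

Under (1), condition (7) reads $n_S\gtrsim sn_T$. In part 2, least squares with the recovered structure is exactly the oracle estimator of He et al. (2024a).

The matrix $\Sigma^{-1}$ can be replaced by an independent estimate $\hat\Omega$ with $\|\hat\Omega\Sigma-I\|_2\le\lambda$, which polynomially many unlabeled covariates provide. In the proof, this changes $G_t$ in (9) by $O(\lambda\sqrt s)$ and the variance bound by a constant factor.

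### 4.2 A Matching Computational Lower Bound

We use the bipartite planted clique conjecture (Brennan and Bresler, 2020). Under the null, an $N\times M$ binary matrix has independent fair entries. Under the alternative, a uniformly random $m\times q$ submatrix is set to one. As is customary, real arithmetic and Gaussian sampling have unit cost.

**Assumption 4.3.** Let $N,M\to\infty$ be polynomially related, with $m\le N^{1/2-a}$ and $q\le M^{1/2-a}$ for any fixed $a>0$. For every randomized polynomial-time test, the sum of the two error probabilities is at least $1-o(1)$.

**Theorem 4.4.** Fix $\nu\in(0,1/2)$. Let $s\to\infty$, with $p,K,n_S,n_T$ at most polynomial in $s$. Let all designs be standard Gaussian and all noise be $N(0,\sigma^2)$. Suppose

$$s^{\nu-1/2}\le\gamma\le\tfrac1{100},\qquad K\ge\max\{s^\nu,(7\gamma^{-2}\log s)^2\},\qquad n_T\ge s\gamma^2.$$

Under Assumption 4.3, every randomized polynomial-time estimator satisfies

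$$\sup_{\Theta(s,\gamma)}P\Big(\|\hat\beta-\beta^{(0)}\|_2^2>s^{-\nu}\frac{\sigma^2\sqrt s}{\gamma n_T}\Big)\to1.$$

This holds even if the estimator is given the exact source parameters.

The bound matches Corollary 4.2 in $s$, $\gamma$ and $n_T$, up to an arbitrarily small power of $s$. Ignoring logarithms, the effective dimension of the target problem is $s$ without transfer and $\gamma^{-2}$ with unlimited computation. In polynomial time it is their geometric mean.

## 5 Conclusion

The value of a game between feature-wise and sample-wise weights determines when individually poor sources can replace a good one in the worst case. Above $1/2$, and for a constant edge, the statistical cost of the unknown structure is polylogarithmic. The cost in polynomial time is of order $\sqrt s/\gamma$, with the lower bound conditional on planted clique hardness.

Three questions remain. The computational lower bound covers $n_T\ge s\gamma^2$, and we have not matched the upper bound below that range. When (7) fails, (6) contains a further term of order $\sigma^2s\log p/(\gamma\sqrt{n_Sn_T})$, and we do not know whether polynomial-time methods must pay it. Finally, our analysis of BoostTrans uses a Gaussian target design whose covariance is known or accurately estimated.

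# Appendix

Throughout, write $\beta=\beta^{(0)}$.

## A Proof of Theorems, Propositions, and Corollaries

### A.1 Proof of Proposition 3.1

Each coordinate $b_j$ of a minimizer is a weighted median. Hence $\{k:b_j^{(k)}\ge b_j\}$ and $\{k:b_j^{(k)}\le b_j\}$ both have weight at least $1/2$. By (3), this is impossible if $|b_j-\beta_j|>\rho_j$, which proves part 1.

If $\delta_j^{(k)}=0$, Assumption 2.2 gives $|b_j^{(k)}-\beta_j|\le\eta\mathbf 1\{j\in S_0\}$. Such $k$ have weight at least $1/2+\gamma$, which proves part 2.

Markov's inequality gives $\rho_j(w,1/4)\le4\sum_kw_k|b_j^{(k)}-\beta_j|$. Summing over $j$ proves part 3. ∎

### A.2 Proof of Theorem 3.2

We use a standard selection bound. All lemmas are proved in Appendix B.

**Lemma A.1.** Let $(X,y)$ be $n$ observations satisfying Assumption 2.1. Let $\mathcal C$ be a fixed finite family of vectors, with numbers $\ell(b)\ge0$ such that $\sum_{b\in\mathcal C}e^{-\ell(b)}\le1$. Suppose $a>0$ and $n\ge16(\ell(b)+a)$ for all $b\in\mathcal C$. With probability at least $1-4e^{-a}$, any minimizer $\hat b$ of $\|y-Xb\|_2^2+4\sigma^2\ell(b)$ over $\mathcal C$ satisfies

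$$\|\hat b-\beta\|_2^2\lesssim\min_{b\in\mathcal C}\Big\{\|b-\beta\|_2^2+\frac{\sigma^2(\ell(b)+a)}n\Big\}.$$

Let $L$ be the smallest odd integer greater than $2+\log(8s)/(2\gamma^2)$. Draw a committee of size $L$ independently from $w$. Let $\pi_j^+$ and $\pi_j^-$ be the two weights in (3) at $\rho=\rho_j$. Each is at most $1/2-\gamma$, and

$$\sum_j(\pi_j^++\pi_j^-)\le\sum_kw_k\|b^{(k)}-\beta\|_0\le2s.$$

For $\pi\le1/2-\gamma$, Chernoff's bound gives

$$P\{\operatorname{Bin}(L,\pi)\ge L/2\}\le\{4\pi(1-\pi)\}^{L/2}\le4\pi e^{-2\gamma^2(L-2)}.$$

The probability that the vote leaves $[\beta_j-\rho_j,\beta_j+\rho_j]$ for some $j$ is therefore at most $8se^{-2\gamma^2(L-2)}<1$. Hence some committee of size $L\lesssim\gamma^{-2}\log s$ has a vote within distance $\|\rho\|_2$ of $\beta$. By the sample size condition, Algorithm 1 considers this committee.

Assign $\ell=2L'\log K$ to each committee of size $L'$. Then $\sum e^{-\ell}\le\sum_{L'\ge1}K^{-L'}\le1$. Lemma A.1 with $a=\log(sK)$ gives the bound. The last statement follows from Proposition 3.1(2). ∎

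### A.3 Proof of Theorem 3.3

The first lemma shows that sources drawn without reference to the target can still be weakly transferable for it.

**Lemma A.2.** Let $d\le s$, $z\in\{0,1\}^d$, $0<\gamma\le1/6$ and $K\ge(7\gamma^{-2}\log s)^2$. Let $Q\ll P$ be laws on $\{0,1\}^d$ with

$$\min_jQ(\xi_j=z_j)\ge\tfrac12+3\gamma,\qquad E_P(dQ/dP)^2\le\sqrt K.$$

Draw $\xi^{(1)},\dots,\xi^{(K)}$ independently from $P$. With probability at least $1-1/s$, some $w\in\mathcal W_K$ satisfies $\min_jw\{k:\xi_j^{(k)}=z_j\}\ge1/2+\gamma$.

**Lemma A.3.** Fix $L\ge8$ disjoint blocks of $B\ge16$ coordinates. Let $z$ be uniform over the binary vectors with a single one in each block and zeros elsewhere. Put $h^2=\sigma^2\log B/(16n)$. Suppose an estimator sees $n$ observations with standard Gaussian design, $N(0,\sigma^2)$ noise and parameter $hz$, together with data independent of $z$ and of these observations. Then

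$$P(\|\hat\beta-hz\|_2^2\ge h^2L/4)\ge3/4.$$

In each construction below, $\beta=hz$ with $z$ and $h$ as in Lemma A.3.

*Case 1, target term.* Let

$$L=\Big\lfloor\min\Big\{\frac{\log K}{384\gamma^2},\frac s{16}\Big\}\Big\rfloor\ge8,\qquad B=\lfloor s/L\rfloor,\qquad n=n_T,$$

and place the blocks in $[s]$. Let $P$ be the product of $s$ Bernoulli$(1/2-3\gamma)$ laws. Set $\beta^{(k)}=h\xi^{(k)}$, padded with zeros, where the $\xi^{(k)}\sim P$ are independent of each other and of $z$.

Given $z$, obtain $Q$ from $P$ by changing the means on $\operatorname{supp}(z)$ to $1/2+3\gamma$. Then

$$E_P(dQ/dP)^2=\Big(1+\frac{36\gamma^2}{1/4-9\gamma^2}\Big)^L\le e^{192\gamma^2L}\le\sqrt K.$$

By Lemma A.2, the parameter lies in $\Theta(s,\gamma)$ with probability at least $1-1/s$. The source samples are independent of $z$, so Lemma A.3 applies. With probability at least $3/4-1/s\ge1/2$, the parameter lies in $\Theta(s,\gamma)$ and the squared error is at least

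$$h^2L/4\gtrsim\sigma^2D\log(es/D)/n_T.$$

*Case 1, source term.* Set $\beta^{(1)}=\beta$ and all other sources to zero, so that $v=1$. Apply Lemma A.3 with $L=s$, $B=\lfloor p/s\rfloor$ and $n=n_S+n_T$. The larger of the two terms is at least half their sum, which proves case 1.

*Case 2.* Set $\beta^{(1)}=h\mathbf 1_{[s]}$ and all other sources to zero. Equal weights on the first two sources show that $v\ge1/2$ for every $z$ supported in $[s]$. Apply Lemma A.3 with $L=\lfloor s/16\rfloor$, $B=16$ and $n=n_T$. ∎

### A.4 Proof of Theorem 4.1

Write $\Delta_t=\beta-\hat b_t$, $\phi_t^*=\sum_kw_k^*\phi_{t,k}$ and $\rho=\rho(w^*,\gamma)$. The sample size condition ensures that $n\ge C\log p$, so $\lambda\le1$.

**Step 1: the constraint.** By Gaussian and chi-squared tail bounds, $\beta\in\mathcal F$ with probability at least $1-C/p$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn}$,

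$$\frac{\|Xu\|_2}{\sqrt n}\ge\tfrac14\|\Sigma^{1/2}u\|_2-9\max_j\Sigma_{jj}^{1/2}\,\lambda\|u\|_1\qquad\text{for all }u\in\mathbb R^p.$$

Let $\mathcal E$ be the intersection of these two events. On $\mathcal E$, both $\beta$ and $\hat b_t$ lie in $\mathcal F$. Hölder's inequality then gives $\|X\Delta_t\|_2^2/n\le8\sqrt\kappa\sigma\lambda\|\Delta_t\|_1$. Hence, for every $t$,

$$\|\Delta_t\|_2^2\lesssim\sigma\lambda\|\Delta_t\|_1+\lambda^2\|\Delta_t\|_1^2.\tag{8}$$

**Step 2: the regret of the updates.** Let $E_t$ denote expectation given the first part of the sample and the observations before round $t$. Under this conditioning, $x_t$ and $y_t-x_t^\top\hat b_t$ are centered and jointly Gaussian. Therefore

$$E_t[\zeta_t\Sigma^{-1}x_t]=\sqrt{\frac2\pi}\,\frac{\Delta_t}{(\Delta_t^\top\Sigma\Delta_t+\sigma^2)^{1/2}}.$$

It follows that

$$G_t:=E_t\langle w^*-w_t,r_t\rangle=\sqrt{\frac2\pi}\,\frac{\langle\phi_t^*-\sum_kw_{t,k}\phi_{t,k},\ \Delta_t\rangle}{(\Delta_t^\top\Sigma\Delta_t+\sigma^2)^{1/2}}.\tag{9}$$

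By (4), $\phi_{t,k}$ and $\phi_{t,l}$ agree outside $\operatorname{supp}(b^{(k)})\cup\operatorname{supp}(b^{(l)})$. Thus $\|\phi_{t,k}-\phi_{t,l}\|_2^2\le8s$, and by convexity $\|\phi_{t,k}-\phi_t^*\|_2^2\le8s$. We can therefore write

$$r_{t,k}-\langle w^*,r_t\rangle=\zeta_tZ_{t,k},$$

where $Z_{t,k}$ is conditionally centered Gaussian with variance at most $8\kappa s$.

We have $e^x\le1+x+2(\cosh x-1)$ for all real $x$. Since $\cosh$ is even and $8\kappa s\tau^2=\lambda^2\le1$,

$$E_te^{\tau\zeta_tZ_{t,k}}\le1+\tau E_t[\zeta_tZ_{t,k}]+2(e^{\lambda^2/2}-1)\le1+\tau E_t[\zeta_tZ_{t,k}]+2\lambda^2.$$

Let $R_t=\sum_kw_{t,k}e^{\tau\zeta_tZ_{t,k}}$. Averaging over $k$ gives $E_tR_t\le\exp(-\tau G_t+2\lambda^2)$. Consequently,

$$E\prod_{t=1}^nR_t\,e^{\tau G_t-2\lambda^2}\le1.$$

On the other hand, the updates telescope:

$$\prod_{t=1}^nR_t=\frac1K\sum_k\exp\Big\{\tau\sum_t\big(r_{t,k}-\langle w^*,r_t\rangle\big)\Big\}\ge\frac1K.$$

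The inequality holds because the exponents have $w^*$-average zero, so one of them is nonnegative. By Markov's inequality, with probability at least $1-1/p$,

$$\tau\sum_tG_t\le\log(Kp)+2n\lambda^2\le4n\lambda^2.$$

On this event, some round $t$ satisfies

$$G_t\le4\lambda\sqrt{8\kappa s}.\tag{10}$$

**Step 3: the edge.** Work on $\mathcal E$, fix a round satisfying (10), and drop the index $t$.

If $\Delta_j>\rho_j$, then by (3) the sources with $b_j^{(k)}\ge\beta_j-\rho_j>\hat b_j$ have $w^*$-weight at least $1/2+\gamma$. Hence $\phi_j^*\ge2\gamma$. In the same way, $\Delta_j<-\rho_j$ implies $\phi_j^*\le-2\gamma$. If $|\Delta_j|\le\rho_j$, we use only $\phi_j^*\Delta_j\ge-|\Delta_j|$. In all cases,

$$\phi_j^*\Delta_j\ge2\gamma|\Delta_j|-2\min(|\Delta_j|,\rho_j).$$

Summing over $j$ gives

$$\langle\phi^*,\Delta\rangle\ge2\gamma\|\Delta\|_1-2\sqrt{|U|}\,\|\Delta\|_2-2\gamma h_*.$$

Also $\langle\sum_kw_k\phi_k,\Delta\rangle\le0$, by (5) with $b=\beta$. Inserting both inequalities into (9) and using (10), we obtain

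$$\lambda\|\Delta\|_1\le a_1\|\Delta\|_2+a_2,\tag{11}$$

where

$$a_1=\frac{\lambda\sqrt{|U|}+C\lambda^2\sqrt s}{\gamma},\qquad a_2=\lambda h_*+\frac{C\sigma\lambda^2\sqrt s}{\gamma}.$$

**Step 4: conclusion.** Substituting (11) into (8) gives

$$\|\Delta\|_2^2\lesssim\sigma a_1\|\Delta\|_2+\sigma a_2+a_1^2\|\Delta\|_2^2+a_2^2.$$

The sample size condition makes $s_*\lambda^2$, and hence $a_1$, smaller than any prescribed constant. The third term can then be absorbed on the left. Young's inequality gives

$$\|\Delta\|_2^2\lesssim\sigma^2a_1^2+\sigma a_2+a_2^2\lesssim\sigma^2s_*\lambda^2+\sigma\lambda h_*+\lambda^2h_*^2.$$

So one of the $n$ candidates satisfies (6).

The candidates are independent of the third part of the sample. By Lemma A.1 with $\ell\equiv\log n$ and $a=\log p$, selection costs a constant factor and an additive term $C\sigma^2\log p/n$. Since $s_*\ge1$, this proves (6). ∎

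### A.5 Proof of Corollary 4.2

Take $U=\emptyset$ and let $w^*$ be a maximizer in (2). By Proposition 3.1(2) and (7),

$$h_*\le s\eta/\gamma\le\gamma^{-1}\sigma\sqrt{s\log p/n_T}.$$

Each term of (6) is then at most a constant times $\sigma^2\sqrt s\log p/(\gamma n_T)$, which proves part 1.

Under the condition of part 2, this bound and (7) give $\|\hat\beta-\beta\|_\infty+\eta<h^\wedge/2$. Thus $\hat\beta$ and $b^{(k)}-\hat\beta$ are at sup-norm distance less than $h^\wedge/2$ from $\beta$ and $\delta^{(k)}$, respectively. Thresholding recovers their supports. ∎

### A.6 Proof of Theorem 4.4

Put $R_0=s^{-\nu}\sigma^2\sqrt s/(\gamma n_T)$. Suppose that, along a subsequence, a polynomial-time estimator has squared error at most $R_0$ with probability at least $\alpha>0$, uniformly over $\Theta(s,\gamma)$. We construct a test that contradicts Assumption 4.3.

Set

$$M=\lceil s^{\nu/3}\rceil,\quad q=\lceil M^{1/3}\rceil,\quad L=\max\{1,\lfloor(\gamma^2M)^{-1}\rfloor\},\quad N=\lfloor s/L\rfloor,\quad m=\lfloor\sqrt N/M\rfloor,$$

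and

$$\mu_0=\frac1{4\sqrt{\log s}},\qquad h^2=\frac{\sigma^2\mu_0^2}{8(n_T+N)}.$$

Since $(2\gamma^2M)^{-1}\le L\le\gamma^{-2}$, we have $\lfloor s^{2\nu}\rfloor\le N\le2Mn_T$. Hence

$$h^2mL\gtrsim\frac{\sigma^2\sqrt s}{\gamma n_TM^{5/2}\log s},\qquad\text{so that}\qquad R_0=o(h^2mL).\tag{12}$$

Both $m$ and $q$ grow at least as powers of $s$. Assumption 4.3 applies to an $N\times(M+1)$ matrix with a planted $m\times(q+1)$ submatrix.

**Step 1: a prior.** Take $L$ disjoint blocks of $N$ features. Attach to block $i$ an independent $N\times M$ planted matrix $A_i$, with $m$ planted rows $C_i$ and $q$ planted columns $T_i$. Let $z$ be the indicator of all planted rows, and set $\beta=hz$.

Given the matrices, define a law $P$ on $\{0,1\}^{LN}$ with independent blocks. In block $i$, choose a uniform column $l$, and then draw the coordinates independently as

$$\xi_j\sim\operatorname{Bernoulli}\big(\tfrac12-4\gamma+\tfrac14(A_{i,jl}-\bar A_{i,j})\big),$$

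where $\bar A_{i,j}$ is the mean of row $j$ of $A_i$. Draw $\xi^{(1)},\dots,\xi^{(K)}$ independently from $P$, and set $\beta^{(k)}=h\xi^{(k)}$. All remaining coordinates are zero, so every vector is $s$-sparse. Sampling from $P$ requires only the matrices and not their planted sets.

**Step 2: the prior is concentrated on $\Theta(s,\gamma)$.** Let $\theta=64\gamma\le1$. Define $Q$ in the same way as $P$, but draw the column in block $i$ from $(1-\theta)\operatorname{Unif}[M]+\theta\operatorname{Unif}(T_i)$. Then

$$E_Q\xi_j=\tfrac12-4\gamma+16\gamma\Big(\frac1q\sum_{l\in T_i}A_{i,jl}-\bar A_{i,j}\Big).$$

By Hoeffding's inequality, with probability $1-o(1)$ the bracket is $1/2+o(1)$ on all planted rows and $o(1)$ on all other rows, uniformly. On this event $Q(\xi_j=z_j)\ge1/2+3\gamma$ for every $j$.

By the data processing inequality for the chi-squared divergence,

$$E_P(dQ/dP)^2\le(1+\theta^2M)^L\le\max\{1+M,\ e^{64^2}\}\le\sqrt K$$

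for large $s$. Lemma A.2 shows that the parameter lies in $\Theta(s,\gamma)$ with probability $1-o(1)$.

**Step 3: simulating the data.** We are given an $N\times(M+1)$ matrix. For each of its columns, run the following procedure.

Remove the column and call it $g$. Use the remaining matrix as $A_I$, for a uniformly random $I\in[L]$. Generate the other $L-1$ planted matrices, whose planted sets we then know. Generate the source parameters as in Step 1, and simulate the source samples from them.

Let $\varphi_a$ be the $N(a,1)$ density. Independently for each $j$, draw $Y_j$ from $\varphi_{\mu_0}$ if $g_j=1$, and from the density proportional to $(2\varphi_0-\varphi_{\mu_0})_+$ if $g_j=0$. The latter can be sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$.

Draw a standard Gaussian target design, with column blocks $X_1,\dots,X_L$ for the feature blocks. With probability $1-o(1)$, $\|X_I\|_2^2\le8(n_T+N)$. If this fails, abandon the run. Otherwise set

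$$y^{(0)}=h\sum_{i\ne I}X_i\mathbf 1_{C_i}+\frac h{\mu_0}X_IY+e,\qquad e\sim N\Big(0,\ \sigma^2\mathrm{Id}-\frac{h^2}{\mu_0^2}X_IX_I^\top\Big).$$

The covariance of $e$ is positive semidefinite by the choice of $h$. Run the estimator, and let $\hat C$ be the set of features in block $I$ with $\hat\beta_j>h/2$.

The test rejects the null if, in some run, $|\hat C|\ge m/2$ and at least $q$ columns each have ones on at least three quarters of the rows in $\hat C$. It takes polynomial time.

**Step 4: error probabilities.** Under the null, Hoeffding's inequality and a union bound over row sets and column sets bound the rejection probability by

$$\sum_{r\ge m/2}N^r(M+1)^qe^{-rq/8}=o(1).$$

Under the alternative, consider the run in which the removed column is a uniformly chosen planted column. Then $A_I$ has the law used in Step 1. Given $C_I$, the vector $g$ is independent of $A_I$, equals one on $C_I$, and has independent fair entries elsewhere.

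For a fair entry, the law of $Y_j$ is within total variation distance

$$\int(\varphi_{\mu_0}-2\varphi_0)_+\le P\Big\{N(0,1)>\frac{\log2}{\mu_0}-\frac{\mu_0}2\Big\}\le s^{-2}$$

of $N(0,1)$. So, given the matrices, planted sets and sources, $Y$ is within total variation $1/s$ of $N(\mu_0\mathbf 1_{C_I},\mathrm{Id})$. If $Y$ has exactly this law, then $y^{(0)}-X^{(0)}\beta$ is conditionally $N(0,\sigma^2\mathrm{Id})$ given the design and the parameters.

Therefore, up to total variation $o(1)$, the planted sets, parameters and data follow the regression model under the prior of Step 1, and $I$ is independent of all of them. By Step 2, the squared error is at most $R_0$ with probability at least $\alpha-o(1)$. By (12) and Markov's inequality over $I$, the squared error in block $I$ is at most $h^2m/100$ with probability at least $\alpha-o(1)$.

On that event $|\hat C\triangle C_I|\le m/25$, and the $q$ columns of $T_I$ make the test reject. The two error probabilities sum to at most $1-\alpha+o(1)$, contradicting Assumption 4.3. ∎

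## B Proof of Lemmas

### B.1 Proof of Lemma A.1

Fix $b\in\mathcal C$, and put $u=b-\beta$ and $x=\ell(b)+a$. With probability at least $1-2e^{-n/16}-2e^{-x}\ge1-4e^{-x}$,

$$\tfrac12u^\top\Sigma u\le\|Xu\|_2^2/n\le2u^\top\Sigma u,\qquad|\langle\epsilon,Xu\rangle|\le\sigma\sqrt{2x}\,\|Xu\|_2.$$

By a union bound, these inequalities hold for all $b\in\mathcal C$ with probability at least $1-4e^{-a}$. The second implies $2|\langle\epsilon,Xu\rangle|\le\|Xu\|_2^2/2+4\sigma^2x$.

The shifted criterion $J(b)=\|y-Xb\|_2^2-\|\epsilon\|_2^2+4\sigma^2\ell(b)$ therefore satisfies

$$\tfrac12\|Xu\|_2^2-4\sigma^2a\le J(b)\le\tfrac32\|Xu\|_2^2+8\sigma^2\ell(b)+4\sigma^2a.$$

The claim follows from $J(\hat b)\le J(b)$ and the eigenvalue bounds on $\Sigma$. ∎

### B.2 Proof of Lemma A.2

Let $W=dQ/dP$, $H=\sqrt K/\gamma$ and $\bar W=W\mathbf 1\{W\le H\}$. Then $E_P(W-\bar W)\le E_PW^2/H\le\gamma$. For each $j$, the variables

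$$V_{kj}=\bar W(\xi^{(k)})\big(\mathbf 1\{\xi_j^{(k)}=z_j\}-\tfrac12-\gamma\big),\qquad k\in[K],$$

are i.i.d. They satisfy $EV_{kj}\ge2\gamma-\gamma=\gamma$, $|V_{kj}|\le H$ and $EV_{kj}^2\le\sqrt K$. Bernstein's inequality gives

$$P\Big(\sum_kV_{kj}\le0\Big)\le\exp\Big(-\frac{K\gamma^2/2}{\sqrt K+2H\gamma/3}\Big)=\exp(-0.3\gamma^2\sqrt K)\le s^{-2}.$$

With probability at least $1-1/s$, all $d$ sums are positive. In that case the numbers $\bar W(\xi^{(k)})$ are not all zero, and $w_k\propto\bar W(\xi^{(k)})$ has the required property. ∎

### B.3 Proof of Lemma A.3

Comparing with the model whose parameter is zero, the mutual information between $z$ and the data is at most $nh^2L/(2\sigma^2)=L\log B/32$.

Let $h\hat z$ be the point of the prior's support nearest to $\hat\beta$. Let $\mathcal A$ be the event that $\hat z$ and $z$ agree in more than $L/2$ blocks. If $\|\hat\beta-hz\|_2^2<h^2L/4$, then $\|\hat z-z\|_2^2<L$, so $\mathcal A$ occurs.

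If $z$ were independent of the data, $\mathcal A$ would have probability at most $2^LB^{-L/2}\le B^{-L/4}$. Applying the data processing inequality to the indicator of $\mathcal A$ gives

$$P(\mathcal A)\le\frac{L\log B/32+\log2}{(L/4)\log B}\le\frac18+\frac1L\le\frac14.$$

This proves the lemma. ∎
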